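# Semi-Stochastic Algorithms with Anonymous Mini-Batches: Cube-Root Upper and Lower Bounds on Data Passes

Claude

*Autonomous unpublished manuscript*

## Abstract

A semi-stochastic algorithm chooses a point and a batch size, and receives the average gradient over a fresh random batch. It sees no sample indices and cannot evaluate a batch twice, so SVRG and SAGA are unavailable to it. We ask how many data passes it needs. Let $K=LD^2/\varepsilon$, where $L$ is the smoothness constant, $D$ the diameter of the domain and $\varepsilon$ the accuracy. Suppose the gradient of a convex objective is an average of $n\ge K^2$ Lipschitz estimators satisfying an expected smoothness inequality. We give an algorithm that uses $\tilde O(K^{1/3})$ passes, whereas full-gradient methods need order $K^{1/2}$. The exponent $1/3$ is optimal for this class if answers may have errors of size $LD/\sqrt n$, which the algorithm tolerates when $n\ge K^3$ and $K$ is large. For gradients of convex losses, we prove a lower bound of $\tilde\Omega(K^{1/5})$ passes for feasible queries and errors of size $LD\sqrt{K/n}$. All bounds count gradient samples, not arithmetic.

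## 1 Introduction

### 1.1 Motivations

The cost of training a model on a large data set is commonly measured in passes over the data. The basic problem is empirical risk minimization,

$$\min_{x\in\mathcal P}\ F(x)\equiv\frac1n\sum_{i=1}^n f_i(x),$$

with smooth convex losses $f_i$ and a compact convex set $\mathcal P$. Goldfarb, Iyengar and Zhou (2016) run a Frank-Wolfe method on mini-batch gradients, with a batch size that grows until every iteration reads all the data. They call the method semi-stochastic, and suggest variance reduction as a way to avoid this final stage.

Variance reduction needs more access to the data than their method uses. SVRG evaluates one sample at two points, and SAGA looks up a stored gradient by its index. Neither is possible if each reply comes from newly drawn, unidentified samples. With such replies, the natural approach to high accuracy is an accelerated method with full batches. This raises two questions. Can anonymous mini-batches do better than that? Can they do as well as variance reduction?

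### 1.2 Contributions

On the algorithmic side, we answer the first question positively. For $n\ge K^2$, anonymous mini-batches reduce the number of passes from $K^{1/2}$ to $\tilde O(K^{1/3})$ (Theorem 1). No bound on the dimension or on the variance of the sampled gradients is needed. The main idea is a control variate that depends on the *value* of a sampled gradient. It introduces a bias, but the bias is controlled by a known matrix of trace $\tilde O(1)$.

On the side of lower bounds, we answer the second question negatively at finite precision. For the class of estimators covered by Theorem 1, order $K^{1/3}$ passes are necessary (Theorem 2). A polynomial number remains necessary for convex generalized linear losses when queries are feasible (Theorem 3). We also show that geometric batch-size schedules cannot improve on $K^{1/2}$ for large $n$ (Theorem 4).

Under the assumptions of Section 2.1, for large $K$, $n\ge K^3$ and precision $LD/\sqrt n$, the results are as follows.

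| Access to the data | Worst-case passes |
|---|---|
| Full batches and at most $\sqrt n/10$ smaller anonymous batches | $\Theta(K^{1/2})$ |
| Arbitrarily many anonymous batches | $\tilde\Theta(K^{1/3})$ |
| Samples that can be evaluated at two points | $O(\log K)$ |

### 1.3 Related Work

Growing batch sizes were analyzed by Friedlander and Schmidt (2012) and Byrd et al. (2012). Variance-reduced methods include those of Johnson and Zhang (2013), Xiao and Zhang (2014), Defazio et al. (2014) and, without projections, Hazan and Luo (2016). Woodworth and Srebro (2016) determined the complexity with indexed access. Hofmann et al. (2015) share stored gradients between neighboring data points, but use indices to do so.

The closest work is that of Arjevani (2017) and Arjevani et al. (2020). They consider sampling with replacement and without indices, where high accuracy costs $\Omega(n^2)$ samples. The second paper gives an index-free version of SVRG, which evaluates each sample at two points. Our oracle offers a full batch at cost $n$, so their lower bound does not apply. It forbids a second evaluation, so their SVRG method does not apply either. We know of no earlier improvement on $K^{1/2}$ passes for this oracle without a variance bound.

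Several ingredients are borrowed. The control variate is the mean-shift map of Fukunaga and Hostetler (1975). The inner loop follows proximal SVRG, with a residual test in the spirit of Monteiro and Svaiter (2013). The outer loop uses center-of-gravity cuts. Cuts and gradient steps have been combined in other settings (Bubeck and Lee, 2016; Fomin and Gasnikov, 2026), and a cube-root rate is known for quadratics with bounded Hessian trace (Liu et al., 2023). We assume nothing about that trace. Lemma 5 adapts Nemirovski and Yudin (1983), Guzmán and Nemirovski (2015) and Braun et al. (2017). Theorem 3 combines a chain function, as in Woodworth and Srebro (2016), with pointer chasing (Nisan and Wigderson, 1993).

### 1.4 Notation

We write $\|\cdot\|$ for the Euclidean norm and $\|x\|_M^2=x^\top Mx$. The Bregman divergence of $F$ is $B_F(x,y)=F(x)-F(y)-\langle\nabla F(y),x-y\rangle$. The optimal value is $F^*$, and $x\in\mathcal P$ is $\varepsilon$-optimal if $F(x)-F^*\le\varepsilon$. The letters $c,C$ denote positive absolute constants. A tilde on $O,\Omega,\Theta$ hides logarithmic factors.

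## 2 Semi-Stochastic Method with a Mean-Shift Control Variate

### 2.1 Problem description, notation and assumptions

Consider the problem

$$\min_{x\in\mathcal P}F(x),\qquad \nabla F(x)=\frac1n\sum_{i=1}^n g_i(x).\tag{P}$$

Here $F$ is convex and differentiable, and $\mathcal P\subset\mathbb R^p$ is a known compact convex set of diameter at most $D$. For all $x,y\in\mathcal P$ we assume

$$\|g_i(x)-g_i(y)\|\le L\|x-y\|\quad\text{for every }i,\tag{A1}$$

$$\frac1n\sum_{i=1}^n\|g_i(x)-g_i(y)\|^2\le 2L\,B_F(x,y).\tag{A2}$$

Inequality (A2) is the two-point form of expected smoothness (Gower et al., 2021), which underlies the analysis of SVRG.

The data are accessible only through the *anonymous oracle* $\mathcal G(x,m)$, $1\le m\le n$. It draws a fresh, uniformly random $m$-element set $\mathcal J\subset\{1,\dots,n\}$ and returns a vector within distance $\zeta$ of $\frac1m\sum_{i\in\mathcal J}g_i(x)$. The error may depend on $x$, on $\mathcal J$ and on the past. The call costs $m$, and a cost of $n$ is one *pass*. We call $\zeta\ge0$ the precision and write $K=LD^2/\varepsilon$.

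**Remark:** The assumptions cover the following estimators.

1. If each $f_i$ is convex and $L$-smooth on $\mathbb R^p$, then $g_i=\nabla f_i$ satisfies (A1) and (A2), by co-coercivity. With $\zeta=0$, the oracle is the mini-batch gradient used by Goldfarb et al.
2. Suppose the coordinates are also split into $q$ blocks, with projections $\Pi_1,\dots,\Pi_q$. The $nq$ block-coordinate estimators $q\,\Pi_l\nabla f_i$ satisfy (A1) and (A2) with $qL$ in place of $L$. They need not be gradient fields.

### 2.2 The Main Result

Rescale so that $L=D=1$ and $\varepsilon=1/K$. For a failure probability $\delta$ and a large absolute constant $C_1$, set

$$\theta=K^{-1/3},\quad n_0=\lceil8n\log(2n/\delta)\rceil,\quad S=\sqrt{2\log n_0},\quad \tau=2S,\quad\Lambda=11S^2,$$

$$\nu=\frac{\theta^5}{3200},\quad n_1=\Big\lceil\frac{2\Lambda^2}{\nu}\Big\rceil,\quad J=\Big\lceil\frac8\theta\Big\rceil,\quad N=\Big\lceil \frac{C_1\Lambda^2}{\theta}\log\frac\Lambda\theta\Big\rceil,\quad \sigma^2=\frac{\theta}{64\log(4N)}.$$

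Fix $x^{(0)}\in\mathcal P$ and let $\gamma$ be the Gaussian measure $\mathcal N(x^{(0)},\sigma^2I)$. Let $A$ be the list of answers to $n_0$ calls $\mathcal G(x^{(0)},1)$. Define the mean-shift map and its residual by

$$\chi(v)=\frac{\sum_{a\in A}a\,e^{-\|v-a\|^2/2\tau^2}}{\sum_{a\in A}e^{-\|v-a\|^2/2\tau^2}},\qquad h(v)=v-\chi(v).$$

Given an anchor $y$, we estimate $\nabla F(x)$ by

$$\hat g(x,y)=\mathcal G(y,n)+\frac1{n_1}\sum_{l=1}^{n_1}\big[h(\mathcal G(x,1))-h(\mathcal G(y,1))\big].\tag{1}$$

The full call is made once per anchor. The other $2n_1$ calls use independent samples.

The bias of (1) is controlled by the following matrix $M$. For $a,b\in A$, put $s_{ab}=\|b-a\|/\tau$ and

$$\omega_{ab}=\frac{\exp(-s_{ab}^2/2+s_{ab}/S)}{\sum_{b'\in A}\exp(-s_{ab'}^2/2-s_{ab'}/S)},\qquad Q_a=\frac1{\tau^2}\sum_{b\in A}\omega_{ab}(b-a)(b-a)^\top,$$

$$M=\theta I+\frac{64\Lambda}{n_0}\sum_{a\in A}Q_a .$$

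---

**Algorithm 1** Semi-Stochastic Method with a Mean-Shift Control Variate

1. Draw $A$ and compute $M$. Choose $\hat x\in\arg\min_{x\in\mathcal P}\langle\mathcal G(x^{(0)},n),x\rangle$.
2. For each $\Delta=1,\frac12,\frac14,\dots$ with $\Delta>\varepsilon$, set $\bar x=\hat x$ and $\mathcal C=\mathbb R^p$, and repeat $N$ times:
   - Let $w$ be the mean of $\gamma$ conditioned on $\mathcal C$, and set $z=\bar x+\theta(w-\bar x)$.
   - Compute $(x^+,d)=\mathrm{PROX}(z)$.
   - If $\langle d,\bar x-x^+\rangle\ge\theta\Delta/16$, set $\bar x=x^+$ (a *descent step*). Otherwise intersect $\mathcal C$ with $\{x:\langle d,x-w\rangle\le0\}$ (a *cut*).
   - By bisection with full batches, replace $\hat x$ with a point that minimizes $F$ on the segment $[\hat x,x^+]$ to within $\varepsilon/(4N)$.
3. **Return** $\hat x$.

---

The following procedure approximates a proximal step in the metric $M$. It uses

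$$\mathrm{Step}(x,v)=\arg\min_{u\in\mathcal P}\Big\{\langle v,u\rangle+\|u-x\|^2+\tfrac12\|u-z\|_M^2\Big\}.$$

---

**Algorithm 2** Procedure $\mathrm{PROX}(z)$

1. Set $y=\mathrm{Step}(x^{(0)},\mathcal G(x^{(0)},n))$.
2. Repeat $\lceil\log_2(2/\nu)\rceil$ times: set $x_0=y$, compute $x_{j+1}=\mathrm{Step}(x_j,\hat g(x_j,y))$ for $0\le j<J$, and replace $y$ with $\frac1J\sum_{j=1}^Jx_j$.
3. Set $v=\mathcal G(y,n)$, $x^+=\mathrm{Step}(y,v)$ and $\rho=\mathcal G(x^+,n)-v-2(x^+-y)$.
4. If $\|\rho\|^2\le\theta^5/16$, **return** $x^+$ and $d=M(z-x^+)+\rho$. Otherwise start again at line 1.

---

**Theorem 1.** *Let $K\ge8$, $0<\delta<1/2$ and $\ell=\log(nK/\delta)$. Assume (A1), (A2) and $0\le\zeta\le c\,LD\,K^{-4/3}\ell^{-3}$. Algorithm 1 queries only points of $\mathcal P$, and any point it returns is $\varepsilon$-optimal. With probability at least $1-\delta$, it stops at a total cost of at most*

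$$C\,(n+K^2)\,K^{1/3}\,\ell^{8}.$$

The proof is given in the appendix. Restarting gives a linear rate.

**Corollary 1.** *Assume (A1), (A2) and $\zeta=0$. Suppose $F(x)-F^*\ge\frac\mu2\,\mathrm{dist}(x,\mathcal P^*)^2$ on $\mathcal P$, where $\mathcal P^*$ is the solution set and $\kappa=L/\mu\ge1$. Then a $\Delta$-optimal point can be improved to a $\Delta/2$-optimal point at cost $\tilde O((n+\kappa^2)\kappa^{1/3})$, with probability at least $1-\delta$.*

*Proof.* The ball of radius $\sqrt{2\Delta/\mu}$ around the given point contains a solution. Apply Theorem 1 to its intersection with $\mathcal P$, with $K=16\kappa$. ∎

**Remarks:**

1. The growth condition is the one that Goldfarb et al. derive from Hoffman's lemma.
2. Theorem 1 bounds gradient samples only. The centroids, and the minimizations of known linear and quadratic functions over $\mathcal P$, need no samples. We treat them as exact and do not count them.
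3. If a sample can be evaluated twice, (1) can be replaced by the usual SVRG estimator. The proof of Lemma 4 then applies without the bias term, with $M=\varepsilon I$, $J=\lceil8K\rceil$, $\nu=c\varepsilon$ and batches of size $O(K)$. For $\zeta\le c\varepsilon/D$, it gives expected error $\varepsilon$ at cost $O((n+K^2)\log K)$. This is the last row of the table.

## 3 Lower Bounds for Problems with Block-Coordinate Structure

In this section $\mathcal P$ is a product of intervals or of simplices. Algorithms may be randomized, and have unlimited memory and computing power. An algorithm *fails* on an instance if its output is $\varepsilon$-optimal with probability at most $1/4$.

**Theorem 2.** *Let $K\ge C$, $n\ge K$ and $\zeta\ge LD/\sqrt n$. For every algorithm of cost at most $c\,nK^{1/3}$, there are an instance of (P) on a cube and an oracle of precision $\zeta$ on which it fails. The instance satisfies (A1) and (A2) on all of $\mathbb R^p$, and the algorithm may query any point.*

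If $n\ge K^3$ and $K$ is large, the value $\zeta=LD/\sqrt n$ is admissible in both Theorem 1 and Theorem 2. The optimal number of passes is then $\tilde\Theta(K^{1/3})$.

The proof hides each partial derivative in a row of equally spaced estimators, with a large pile of equal estimators at each end. When the derivative changes, the whole row slides. At precision $\zeta$ its interior looks unchanged, and only the sizes of the two piles differ slightly. Batches of size at most $n/2$ can hardly detect this.

The estimators in Theorem 2 are supported on single coordinates and need not be gradient fields. The next theorem shows that a polynomial separation from variance reduction persists for convex generalized linear losses.

**Theorem 3.** *Let $K\ge C$, $n\ge K$ and $\zeta\ge LD\sqrt{K/n}$. Consider any algorithm that queries only points of $\mathcal P$ and has cost at most $c\,nK^{1/5}/\log K$. It fails on some instance with an oracle of precision $\zeta$, where $\mathcal P$ is a product of simplices and each $g_i$ is the gradient of a convex $L$-smooth function $\varphi_i(a_i^\top x)+\langle b,x\rangle$.*

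Algorithm 1 makes many single-sample calls. The last theorem shows that many calls are needed to improve on $K^{1/2}$, even with exact answers.

**Theorem 4.** *Let $K\ge C$ and $\zeta=0$. Consider any algorithm that makes at most $\sqrt n/10$ calls with $m<n$ and at most $c\sqrt K$ calls with $m=n$, at arbitrary points. It fails on some instance on a cube in which each $g_i$ is the gradient of a convex $L$-smooth function.*

The proofs of the three theorems are in the appendix.

**Remark:** Accelerated gradient descent matches Theorem 4. A schedule in which $1/m_k-1/n$ decays like $(1-\rho)^k$, such as that of Goldfarb et al., makes $O(\rho^{-1}\log n)$ calls with $m<n$. For fixed $\rho$ and large $n$, Theorem 4 therefore applies to it, whatever update rule is used.

## 4 Conclusion, Discussion and Future Work

For large sums, anonymous mini-batches improve on full-gradient acceleration. Under (A1) and (A2), and in the range of precisions common to Theorems 1 and 2, the optimal number of passes is $K^{1/3}$ up to logarithms. We leave the following questions open.

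1. For gradients of convex losses, our bounds place the exponent between $1/5$ and $1/3$ but do not determine it.
2. Theorems 2 and 3 use finite precision in an essential way. We have not shown that Theorem 1 is optimal for exact answers.
3. Algorithm 1 is not designed for practical use. It would be useful to lower the threshold $n\ge K^2$, and to attain the same number of passes with few linear minimizations over $\mathcal P$.

# Appendix

## A Some Useful Lemmas

The first lemma collects two standard facts. Part (a) is Grünbaum's inequality for log-concave densities (Lovász and Vempala, 2007). Part (b) follows by pairing $u$ with $-u$ and using $\cosh\ge1$.

**Lemma 1.** *(a) Under a log-concave density, a half-space whose boundary passes through the mean has probability at most $1-1/e$.*

*(b) If $\xi\sim\mathcal N(0,\sigma^2I)$ and $Z=-Z$, then $\Pr(\xi\in a+Z)\ge e^{-\|a\|^2/2\sigma^2}\Pr(\xi\in Z)$.*

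In Lemmas 2–4 and Appendix B we take $L=D=1$, so that $\varepsilon=\theta^3$. We have $S\ge2$, $\Lambda=O(\ell)$ and $N=O(\ell^3/\theta)$. For small $c$, the precision assumed in Theorem 1 therefore satisfies

$$\zeta\le\frac{\varepsilon}{8N}\le\min\Big\{\frac{\theta\varepsilon}{32},\frac{\varepsilon}{240\Lambda}\Big\}.\tag{2}$$

The next lemma says that near the list $A$, the mean-shift map is sensitive in only a few directions.

**Lemma 2.** *Let $a\in A$. Then $\operatorname{tr}Q_a\le\Lambda$. On the ball $\|v-a\|\le2$ we have $0\preceq\nabla\chi(v)\preceq Q_a$ and $\|h(v)\|\le\Lambda$, and $h$ is $\Lambda$-Lipschitz there.*

*Proof.* We have $\operatorname{tr}Q_a=\sum_b\omega_{ab}s_{ab}^2$. If $s_{ab}\le S$, the numerator of $\omega_{ab}$ is at most $e^2$ times the corresponding term of the denominator. These $b$ contribute at most $e^2S^2$. The function $s^2e^{-s^2/2+s/S}$ decreases for $s\ge S$, and the denominator is at least $1$. So every other $b$ contributes at most $eS^2/n_0$. The total is at most $(e^2+e)S^2\le\Lambda$.

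The weight of $b$ in $\chi(v)$ is proportional to $\exp(-s_{ab}^2/2+\langle v-a,b-a\rangle/\tau^2)$. The second term of the exponent is at most $s_{ab}/S$ in absolute value, so the weight is at most $\omega_{ab}$. Differentiation shows that $\tau^2\nabla\chi(v)$ is the covariance of $b$ under these weights. It is dominated by the second moment about $a$, hence by $\tau^2Q_a$.

By Jensen's inequality, $\|\chi(v)-a\|\le\tau\sqrt\Lambda$. Thus $\|h(v)\|\le2+\tau\sqrt\Lambda\le\Lambda$. Finally, $\|I-\nabla\chi(v)\|\le\Lambda$. ∎

Call $A$ *representative* if each index was drawn at least $n_0/(2n)$ times while forming it. By the Chernoff bound, this fails with probability at most $ne^{-n_0/8n}\le\delta/2$.

**Lemma 3.** *Let $A$ be representative and $x,y\in\mathcal P$. Then $\hat g(x,y)=\nabla F(x)-\beta+\xi+e$, where, conditionally on the past,*

$$\|\beta\|_{M^{-1}}^2\le\frac1{32n}\sum_i\|g_i(x)-g_i(y)\|^2,\qquad \mathbb E\xi=0,\qquad\mathbb E\|\xi\|^2\le\nu,\qquad\|e\|_{M^{-1}}^2\le\frac\nu2 .$$

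*Proof.* Suppose $a\in A$ came from index $i$. By (A1), every exact or reported value of $g_i$ on $\mathcal P$ lies within $1+2\zeta\le2$ of $a$. Thus Lemma 2 applies to all these values.

Let $e$ be the change in (1) caused by oracle errors. Then $\|e\|\le3\Lambda\zeta$, and (2) gives $\|e\|^2_{M^{-1}}\le9\Lambda^2\zeta^2/\theta\le\nu/2$. Without oracle errors, (1) has variance at most $2\Lambda^2/n_1\le\nu$ and mean $\nabla F(x)-\beta$, where

$$\beta=\frac1n\sum_i\big[\chi(g_i(x))-\chi(g_i(y))\big]=\frac1n\sum_iH_i\Delta_i .$$

Here $\Delta_i=g_i(x)-g_i(y)$, and $H_i$ is the average of $\nabla\chi$ on the segment $[g_i(y),g_i(x)]$. We have $0\preceq H_i\preceq Q_a\preceq\Lambda I$ for each $a$ that came from $i$. Since $A$ is representative,

$$\frac1n\sum_iH_i\preceq\frac2{n_0}\sum_{a\in A}Q_a\preceq\frac{M}{32\Lambda}.$$

For any $u$, the Cauchy–Schwarz inequality now gives

$$\langle u,\beta\rangle^2\le\Big(\frac1n\sum_iu^\top H_iu\Big)\Big(\frac1n\sum_i\Delta_i^\top H_i\Delta_i\Big)\le\frac{\|u\|_M^2}{32n}\sum_i\|\Delta_i\|^2 .\qquad∎$$

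**Lemma 4.** *Any pair $(x^+,d)$ returned by $\mathrm{PROX}(z)$ satisfies*

$$F(x)\ge F(x^+)+\langle d,x-x^+\rangle-\zeta\quad\text{for all }x\in\mathcal P,\tag{3}$$

$$\langle d,z-x^+\rangle\ge\tfrac12\|d\|_{M^{-1}}^2-\theta\varepsilon/32.\tag{4}$$

*If $A$ is representative, each attempt passes the test in line 4 with conditional probability at least $1/2$.*

*Proof.* By optimality of $x^+$, the vector $d-\mathcal G(x^+,n)$ lies in the normal cone of $\mathcal P$ at $x^+$. Convexity of $F$ then gives (3). Also $z-x^+=M^{-1}(d-\rho)$ and $\|\rho\|_{M^{-1}}^2\le\theta\varepsilon/16$, which gives (4).

Let $\Psi(x)=F(x)+\frac12\|x-z\|_M^2$, let $x^\circ$ minimize $\Psi$ on $\mathcal P$, and put $\mathcal E(x)=\Psi(x)-\Psi(x^\circ)$. Optimality of $x^\circ$ implies

$$\mathcal E(x)\ge B_F(x,x^\circ)+\tfrac12\|x-x^\circ\|_M^2.\tag{5}$$

Let $x,u\in\mathcal P$ and $x'=\mathrm{Step}(x,v)$. Smoothness and convexity of $F$, together with strong convexity of the objective defining $x'$, give

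$$\Psi(x')-\Psi(u)\le\|x-u\|^2-\|x'-u\|^2-\tfrac12\|x'-u\|_M^2-\tfrac12\|x'-x\|^2+\langle\nabla F(x)-v,x'-u\rangle.\tag{6}$$

In particular, $\mathcal E(y)\le1+\zeta\le2$ after line 1.

Consider one round of line 2, and apply (6) with $x=x_j$ and $u=x^\circ$. By Lemma 3, the last term of (6) is $\langle\beta-e-\xi,x_{j+1}-x^\circ\rangle$. It is at most

$$\|\beta\|_{M^{-1}}^2+\|e\|_{M^{-1}}^2+\tfrac12\|x_{j+1}-x^\circ\|_M^2+\tfrac12\|\xi\|^2+\tfrac12\|x_{j+1}-x_j\|^2-\langle\xi,x_j-x^\circ\rangle .$$

Inserting $g_i(x^\circ)$ in the bound on $\beta$ and using (A2) and (5), we get $\|\beta\|_{M^{-1}}^2\le(\mathcal E(x_j)+\mathcal E(y))/8$. Therefore, given $y$,

$$\mathbb E\,\mathcal E(x_{j+1})\le\mathbb E\|x_j-x^\circ\|^2-\mathbb E\|x_{j+1}-x^\circ\|^2+\tfrac18\mathbb E\,\mathcal E(x_j)+\tfrac18\mathcal E(y)+\nu .$$

Sum over $j$ and use $\|y-x^\circ\|^2\le2\mathcal E(y)/\theta$. This yields

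$$\frac7{8J}\sum_{j=1}^J\mathbb E\,\mathcal E(x_j)\le\Big(\frac2{\theta J}+\frac1{8J}+\frac18\Big)\mathcal E(y)+\nu .$$

By convexity, the new anchor has expected error at most $\mathcal E(y)/2+2\nu$. Hence $\mathbb E\,\mathcal E(y)\le5\nu$ at line 3.

There, (6) with $x=u=y$ gives $\|x^+-y\|^2\le\mathcal E(y)+\zeta^2/2$. Since $\|\rho\|\le3\|x^+-y\|+2\zeta$, we obtain $\mathbb E\|\rho\|^2\le90\nu+17\zeta^2\le100\nu$. The threshold in line 4 is $200\nu$, so Markov's inequality finishes the proof. ∎

The remaining two lemmas serve the lower bounds. The first provides a function that is hard for full gradients in low dimension. For $x^\natural\in\{1,\dots,T\}^T$, define

$$\Phi(x)=\max_{\|u\|_1\le1}\Big\{\langle u,x-x^\natural\rangle-\tfrac14\|u\|^2\Big\}.\tag{7}$$

This function is convex and $2$-smooth. It satisfies $\|\nabla\Phi\|_1\le1$, $\min\Phi=\Phi(x^\natural)=0$ and $\Phi(x)\ge\|x-x^\natural\|_\infty-\frac14$.

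**Lemma 5.** *Let $T\ge C$ and let $x^\natural$ be uniformly random. An algorithm that evaluates $\nabla\Phi$ at most $T/200$ times outputs a point with $\|x-x^\natural\|_\infty\le T/8$ with probability at most $1/5$.*

*Proof.* The gradient is the projection of $2(x-x^\natural)$ on the unit $\ell_1$-ball, which is computed by soft thresholding. It is supported on, and determined by, the coordinates with $|x_j-x_j^\natural|>\|x-x^\natural\|_\infty-\frac12$.

We simulate a query $x$ by questions "is $x^\natural_j=v$?". Scan the pairs $(j,v)$ in decreasing order of $|x_j-v|$. Ask the question unless it was asked before or $x_j^\natural$ has been found. The first true pair, new or already found, has distance $\|x-x^\natural\|_\infty$. Continue while the distance exceeds this value minus $\frac12$. That takes at most $2T$ further questions and determines the gradient.

Call a question *early* if fewer than $T/2$ earlier questions concerned its coordinate. Given the past, an unfound $x_j^\natural$ is uniform on its untested values. An early question is therefore answered yes with probability at most $2/T$. So each query produces at most $1+2T\cdot2/T=5$ early yes answers in expectation.

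Let $R_j$ be the number of questions needed to find $x_j^\natural$, with the questioning completed after the algorithm stops. By the same uniformity, the $R_j$ are independent and uniform on $\{1,\dots,T\}$. Except with probability $e^{-T/8}$, at least $T/4$ of them satisfy $R_j-1<T/2$.

Treat the output as one more query. If it is within $T/8$ of $x^\natural$, every unfound coordinate has received at least $3T/4-1$ questions. Then all coordinates with $R_j-1<T/2$ have been found, each by an early yes. By Markov's inequality, the success probability is at most $20(T/200+1)/T+e^{-T/8}\le1/5$. ∎

The last lemma hides a vector field from small batches. Let $b_1,\dots,b_G$ be vectors of norm at most $2$. Let $\psi_1,\dots,\psi_G$ be real functions with $\sum_e\psi_e(x)^2\le1$ at every permitted query point. Put $s=\lfloor n/(3G)\rfloor$ and $\eta=\zeta/2$, and let $\operatorname{clip}$ be the projection on $[0,s\eta]$. Define $3sG$ estimators by

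$$g_{e,i}(x)=\operatorname{clip}\big(i\eta+\psi_e(x)\big)\,b_e+b_0,\qquad 1\le e\le G,\quad -s\le i<2s.\tag{8}$$

The remaining $n-3sG$ estimators equal $b_0$. The constant vector $b_0$ is chosen so that the average of all $n$ estimators vanishes when $\psi=0$.

**Lemma 6.** *Assume $s\ge100$ and $s\eta\ge4$. The average of the estimators is $\frac sn\sum_e\psi_e(x)b_e$. There is an oracle of precision $\zeta$ whose answer at $x$ has a law determined by $m$ and $\psi(x)$, with the following property. Define the null oracle to answer calls with $m\le n/2$ as if $\psi=0$, and other calls as before. For an algorithm of cost at most $nT$, the probability that its output lies in a given set exceeds the same probability under the null oracle by at most*

$$\sqrt{8T/(s\eta^2)}+16G^2Te^{-s/10}.\tag{9}$$

*Proof.* For almost every $t\in[-1,1]$, exactly $s$ indices $i$ satisfy $0<i\eta+t<s\eta$. So $\sum_i\operatorname{clip}(i\eta+t)$ has slope $s$, which gives the average.

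Let $U_e$ be $\psi_e(x)/\eta$ rounded toward zero, so that $|U_e|\le s/4$ and $\sum_eU_e^2\le\eta^{-2}$. The oracle uses $\eta U_e$ in place of $\psi_e(x)$. Its error is at most $2\eta=\zeta$.

Each estimator in (8) now has a label $(e,l)$, where $l\eta$ is its clipped value and $0\le l\le s$. The remaining estimators share one more label. An interior label $(e,l)$ occurs exactly once. The *end labels* $(e,0)$ and $(e,s)$ occur $s+1-U_e$ and $s+U_e$ times.

Draw each batch of size at most $n/2$ one element at a time, and record the labels, which determine the answer. Halt the experiment if some end label is drawn more than $3s/4$ times within such a batch. Before a halt, at least $n/2$ elements remain, and under the null oracle each end label has at least $s/4$ copies left. Given the past, the $\chi^2$-divergence of the true law of the next label from its null law is thus at most

$$\frac2n\sum_e\frac{2U_e^2}{s/4}\le\frac{16}{ns\eta^2}.$$

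There are at most $nT$ draws, and larger batches have the same conditional law in both experiments. By the chain rule, the Kullback–Leibler divergence between the halted experiments is at most $16T/(s\eta^2)$. Pinsker's inequality gives the first term of (9).

It remains to add the null probability of a halt. By Hoeffding's (1963) inequality for sampling without replacement, a given end label causes a halt in a given batch with probability at most $\exp(-2(s/4-1/2)^2/(s+1))\le e^{-s/10}$. There are $2G$ end labels. Since $s\ge n/(6G)$, at most $8GT$ batches are larger than $3s/4$. This gives the second term. ∎

## B Proof of Theorem 1

*Proof.* The initial point satisfies $F(\hat x)-F^*\le\frac12+\zeta\le1$. We show that a phase which starts with error at most $\Delta$ ends with error at most $\Delta/2$.

First consider the bisection. Parametrize the segment by $[0,1]$. The derivative of $F$ along it is $1$-Lipschitz and is measured with error at most $\zeta$. If the measured derivative is nonnegative at $0$ or nonpositive at $1$, that endpoint is optimal to within $\zeta$. Otherwise, $t$ bisection steps find a point where the derivative has absolute value at most $\zeta+2^{-t}$. By (2), $O(\ell)$ passes give the required accuracy $\varepsilon/(4N)$.

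The $N$ searches of a phase lose at most $\varepsilon/4$ in total. So it suffices to prove that some $x^+$ of the phase has error at most $\Delta/4$. Suppose that none does, and let $x^*$ be a solution.

**Descent steps.** By (2) and (3), each one lowers $F(\bar x)$ by at least $\theta\Delta/32$. There are at most $32/\theta$ of them.

**Cuts.** We have $\theta(w-x^+)=(z-x^+)-(1-\theta)(\bar x-x^+)$. By (4) and the failure of the descent test,

$$\langle d,w-x^+\rangle\ge\frac{\|d\|_{M^{-1}}^2}{2\theta}-\frac{3\Delta}{32}.$$

By (3), $\langle d,x^+-x^*\rangle\ge\Delta/4-\zeta\ge7\Delta/32$. Adding these inequalities and using $\Delta\ge\theta^3$ gives

$$\langle d,w-x^*\rangle\ge\frac{\|d\|_{M^{-1}}^2}{2\theta}+\frac\Delta8\ge\frac\theta2\|d\|_{M^{-1}} .$$

In particular $d\ne0$. At the end of the phase, $\mathcal C$ contains $x^*+Z$, where

$$Z=\big\{u:\ |\langle d,u\rangle|\le\tfrac\theta2\|d\|_{M^{-1}}\text{ for every cut }d\text{ of the phase}\big\}.$$

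**Gaussian measure of $Z$.** Let $V$ be spanned by the eigenvectors of $M$ with eigenvalue above $2\theta$. Lemma 2 gives $\operatorname{tr}(M-\theta I)\le64\Lambda^2$. Hence $\dim V\le k:=64\Lambda^2/\theta$ and $M\preceq81\Lambda^2I$. Writing $d_\perp$ for the component of $d$ orthogonal to $V$, we have

$$\|d\|\le9\Lambda\|d\|_{M^{-1}},\qquad\|d_\perp\|\le\sqrt{2\theta}\,\|d\|_{M^{-1}} .$$

Regard the cuts as fixed, and let $\xi\sim\mathcal N(0,\sigma^2I)$ have component $\xi_V$ in $V$. Then $\xi\in Z$ if the following two independent events occur.

1. $\|\xi_V\|\le\theta/(36\Lambda)$. Since $\sigma\le1$, bounding each coordinate separately shows that this has probability at least $(\theta/(108\Lambda\sqrt k))^k$.
2. $|\langle d_\perp,\xi\rangle|\le\frac\theta4\|d\|_{M^{-1}}$ for every cut. The threshold is at least $\sqrt{2\log(4N)}$ standard deviations, and there are at most $N$ cuts. So this has probability at least $1/2$.

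Lemma 1(b) now gives

$$\log\frac1{\gamma(\mathcal C)}\le\frac{32\log(4N)}\theta+\log2+k\log\frac{108\Lambda\sqrt k}{\theta}.$$

By Lemma 1(a), the number of cuts is at most three times the right side. Cuts and descent steps together number $O(\log C_1)\cdot\Lambda^2\theta^{-1}\log(\Lambda/\theta)$. For large $C_1$ this is less than $N$, a contradiction. Thus any returned point is $\varepsilon$-optimal.

**Cost.** There are $O(\ell^4/\theta)$ calls to PROX. By Lemma 4 and a union bound, with probability at least $1-\delta$ the list $A$ is representative and every call needs $O(\ell)$ attempts. An attempt costs $O(\ell(n+Jn_1))=O(\ell(n+\ell^2K^2))$. The product of these three bounds is $O((n+K^2)K^{1/3}\ell^8)$, which also covers the list $A$ and the bisections. ∎

## C Proof of Theorem 2

In the three lower-bound proofs we choose convenient values of $L$ and $D$. The general case follows by rescaling.

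*Proof.* Let $T=\lfloor(K/600)^{1/3}\rfloor$, $\mathcal P=[1,T]^T$, $D=T^{3/2}$ and $L=6$. Then $\varepsilon\le1/100$. Take $\Phi$ from (7), with $x^\natural$ uniformly random. Use (8) with $G=T$, the coordinate vectors as $b_e$, and $\psi_e=\partial_e\Phi$. The hypotheses give

$$s\ge\frac n{6T}\ge100T^2,\qquad s\eta^2\ge\frac n{6T}\cdot\frac{36T^3}{4n}=\frac32T^2.$$

So Lemma 6 applies, the objective is $F=\frac sn\Phi$, and (9) is at most $1/20$ for large $K$.

Each estimator is $2$-Lipschitz, which gives (A1). Co-coercivity of $\nabla\Phi$ gives (A2):

$$\frac1n\sum_i\|g_i(x)-g_i(y)\|^2\le\frac{3s}n\|\nabla\Phi(x)-\nabla\Phi(y)\|^2\le12B_F(x,y).$$

If $\|x-x^\natural\|_\infty>T/8$, then $F(x)-F^*\ge(T/8-1/4)/(6T)>\varepsilon$.

An algorithm of cost at most $nT/400$ makes fewer than $T/200$ calls with $m>n/2$. Each can be simulated from one value of $\nabla\Phi$. Under the null oracle, the other calls can be simulated without knowing $x^\natural$. By Lemmas 5 and 6, the success probability is at most $1/5+1/20=1/4$ on average over $x^\natural$, hence for some fixed $x^\natural$. ∎

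## D Proof of Theorem 3

*Proof.* **The instance.** For an integer $r$, let $W=2^r$ and let $T$ be the largest multiple of $r$ with $9600T^2\le W$. Choose the largest $r$ for which $1152T^3W<K$. Then $T=\Theta(K^{1/5})$, $W=\Theta(T^2)$ and $r=O(\log K)$.

There are layers $j=0,\dots,T$, each with node set $\{0,1\}^r$. The variables $(x_{j,u})_u$ of each layer range over a probability simplex. We take $D=2\sqrt T$ and $L=2$.

Stage $j\ge1$ connects layer $j-1$ to layer $j$. It groups the nodes into pairs that differ only in bit $j\bmod r$. Each pair is a *switch*, which either keeps or exchanges its two nodes according to an independent fair coin. This defines a permutation $\pi_j$. There are $G=2TW$ possible edges $e=(j,u,v)$, where $u$ and $v$ belong to the same switch. An edge is *on* if $v=\pi_j(u)$. The *true path* is $u_0=0$, $u_j=\pi_j(u_{j-1})$.

Let $\alpha=1/(6T)$, and define $\phi$ by $\phi(0)=0$ and $\phi'(t)=\min\{\alpha,\max\{0,t-\alpha\}\}$. Put $\langle b_e,x\rangle=x_{j-1,u}-x_{j,v}$ and

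$$\Phi_\pi(x)=\sum_{e\text{ on}}\phi(\langle b_e,x\rangle)-\alpha x_{0,0}.$$

The minimum over $\mathcal P$ is $-\alpha$, attained at the indicator of the true path. Keeping only the edges of that path and using $\phi(t)\ge\alpha(t-3\alpha/2)$ gives $\Phi_\pi(x)\ge-\alpha(x_{T,u_T}+1/4)$.

Use (8) with $\psi_e(x)=\phi'(\langle b_e,x\rangle)$ if $e$ is on and $\psi_e=0$ otherwise. Add the known gradient of $-\frac sn\alpha x_{0,0}$ to every estimator. Each estimator is then the gradient of a convex $2$-smooth function of the form stated in the theorem, and $F=\frac sn\Phi_\pi$ up to a constant. If $x_{T,u_T}\le1/4$, then

$$F(x)-F^*\ge\frac1{6G}\cdot\frac\alpha2=\frac1{144T^2W}>\frac{8T}K=\varepsilon .$$

**Removing small batches.** For $x\in\mathcal P$, $\psi_e(x)\neq0$ requires $x_{j-1,u}>\alpha$. Each layer has fewer than $6T$ such nodes, so $\sum_e\psi_e(x)^2\le6T^2\alpha^2\le1$. The hypotheses give $s\ge96T^2$ and $s\eta^2\ge384T^3$. Thus (9) is at most $1/20$ for large $K$.

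It remains to bound the success probability under the null oracle. Let the cost be at most $nT/(4r)$, so that there are at most $T/(2r)$ calls with $m>n/2$. Such a call *opens* each switch of stage $j$ that contains a node with $x_{j-1,u}>\alpha$. It opens at most $6T$ switches per stage. We disclose their coins, which determine the law of its answer.

**The frontier.** Divide the stages into $T/r$ consecutive *windows* of length $r$. From a given entry node of a window, exactly one route leads to each of its $W$ exit nodes. A route is *fresh* if none of its switches is open.

We maintain and disclose a window index $f$, initially $1$. After every call, we *retire* window $f$ if the true route through it is not fresh, or if fewer than $W/40$ routes from its true entry node are fresh. Retiring a window discloses all its coins and increases $f$ by one. We repeat this until neither condition holds or no window is left.

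Suppose a window $f$ remains, and condition on all disclosed information. The undisclosed coins are then uniform, subject only to freshness of the true route in window $f$. So that route is uniform among at least $W/40$ fresh routes. The later permutations are independent of it. Consequently

$$\Pr(u_j=v\mid\text{disclosed information})\le40/W\qquad\text{for all }v\text{ and all }j\ge fr.\tag{10}$$

Every retired window $i$ is of one of three types.

- **(a)** A switch on its true route was opened while $f=i$. Each large call accounts for at most one such window, so at most half of all windows have this type.
- **(b)** A switch on its true route was opened while $f<i$. By (10), for fixed $i$ this has probability at most $\frac T{2r}\cdot r\cdot12T\cdot\frac{40}W\le\frac1{40}$.
- **(c)** It was retired while its true route was fresh.

Type (c) also has probability at most $1/40$. To see this, fix all randomness except the coins of window $i$. Follow the run as if every freshness test for its true route were positive, until $f=i$ and fewer than $W/40$ routes are fresh. This run reads only the opened coins of the window. Given those coins, the true route is fresh with probability below $1/40$. In case (c) this run coincides with the actual one, and the route is fresh.

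If all windows are retired, at least half have type (b) or (c). By Markov's inequality, this has probability at most $1/10$. Otherwise (10) shows that a feasible output has $x_{T,u_T}>1/4$ with probability at most $160/W\le1/60$. The success probability under the true oracle is therefore at most $1/10+1/60+1/20<1/4$. The same bound holds for some fixed choice of the coins. ∎

## E Proof of Theorem 4

*Proof.* Let $T=\lfloor\sqrt{K/32}\rfloor$, $\mathcal P=[1,T]^T$, $D=T^{3/2}$ and $L=2$. Take $F=\Phi$ from (7), with $x^\natural$ uniformly random. Since $\varepsilon\le T/16$, an $\varepsilon$-optimal point satisfies $\|x-x^\natural\|_\infty\le T/8$. Put

$$f_i(x)=\Phi(x)+\langle\xi_i-\bar\xi,x\rangle,$$

where the $\xi_i\sim\mathcal N(0,\lambda^2I)$ are independent and $\bar\xi$ is their average.

Compare the true oracle with one that omits $\nabla\Phi(x)$ from its answer whenever $m<n$. Under the second oracle those answers carry no information about $x^\natural$. For small $c$, Lemma 5 bounds the success probability under it by $1/5$.

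Let $\mathcal J_1,\mathcal J_2,\dots$ be the batches with $m<n$. We claim that the indicator of $\mathcal J_t$ lies in the span of the all-ones vector and the earlier indicators with probability at most $2t/n$. By passing to the complement, we may assume $m\le n/2$. Condition on the first $m-1$ elements of $\mathcal J_t$. The $n-m+1$ possible indicators are equally likely and linearly independent, and the span has dimension at most $t$. This proves the claim. Summing over $t\le\sqrt n/10$, a linear dependence occurs with probability at most $1/50$.

Until one occurs, condition on $x^\natural$, the algorithm's randomness, the batches drawn so far including the current one, and the earlier answers. Under both oracles, the next answer with $m<n$ is Gaussian with the same covariance $\lambda^2a^2I$. Here $a>0$ is the distance of its centered coefficient vector from the span of the earlier ones. The two means differ by a linear combination of values of $\nabla\Phi$, with coefficients determined by the batches.

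There are finitely many sequences of batches, and $\|\nabla\Phi\|\le1$. So $a$ is bounded below, and the difference of the means is bounded above, independently of $\lambda$. For large $\lambda$, the two runs can therefore be coupled to agree except with probability $1/50+1/50$. The true success probability is below $1/4$ on average, hence for some fixed $x^\natural$ and $\xi_1,\dots,\xi_n$. ∎

## References

Arjevani, Y. Limitations on variance-reduction and acceleration schemes for finite sum optimization. arXiv:1706.01686, 2017.

Arjevani, Y., Daniely, A., Jegelka, S., and Lin, H. On the complexity of minimizing convex finite sums without using the indices of the individual functions. arXiv:2002.03273, 2020.

Braun, G., Guzmán, C., and Pokutta, S. Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory. *IEEE Transactions on Information Theory*, 63, 2017.

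Bubeck, S. and Lee, Y. T. Black-box optimization with a politician. In *ICML*, 2016.

Byrd, R. H., Chin, G. M., Nocedal, J., and Wu, Y. Sample size selection in optimization methods for machine learning. *Mathematical Programming*, 134, 2012.

Defazio, A., Bach, F., and Lacoste-Julien, S. SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. In *NIPS*, 2014.

Fomin, I. and Gasnikov, A. V. Saddle-point problems with a low-dimensional block do not need accurate inner solves. arXiv:2609.32441, 2026.

Friedlander, M. P. and Schmidt, M. Hybrid deterministic-stochastic methods for data fitting. *SIAM Journal on Scientific Computing*, 34, 2012.

Fukunaga, K. and Hostetler, L. The estimation of the gradient of a density function, with applications in pattern recognition. *IEEE Transactions on Information Theory*, 21, 1975.

Goldfarb, D., Iyengar, G., and Zhou, C. Semi-stochastic Frank-Wolfe algorithms with away-steps for block-coordinate structure problems. arXiv:1602.01543, 2016.

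Gower, R. M., Richtárik, P., and Bach, F. Stochastic quasi-gradient methods: Variance reduction via Jacobian sketching. *Mathematical Programming*, 188, 2021.

Guzmán, C. and Nemirovski, A. On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity*, 31, 2015.

Hazan, E. and Luo, H. Variance-reduced and projection-free stochastic optimization. In *ICML*, 2016.

Hoeffding, W. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.

Hofmann, T., Lucchi, A., Lacoste-Julien, S., and McWilliams, B. Variance reduced stochastic gradient descent with neighbors. In *NIPS*, 2015.

Johnson, R. and Zhang, T. Accelerating stochastic gradient descent using predictive variance reduction. In *NIPS*, 2013.

Liu, Y., Zhao, H., Xu, Y., Yue, P., and Fang, C. Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. arXiv preprint, 2023.

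Lovász, L. and Vempala, S. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30, 2007.

Monteiro, R. D. C. and Svaiter, B. F. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM Journal on Optimization*, 23, 2013.

Nemirovski, A. and Yudin, D. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

Nisan, N. and Wigderson, A. Rounds in communication complexity revisited. *SIAM Journal on Computing*, 22, 1993.

Woodworth, B. and Srebro, N. Tight complexity bounds for optimizing composite objectives. In *NIPS*, 2016.

Xiao, L. and Zhang, T. A proximal stochastic gradient method with progressive variance reduction. *SIAM Journal on Optimization*, 24, 2014.
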